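\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\calC}{\mathcal C}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Consensus based optimization in every dimension]{Deterministic consensus based optimization in every dimension with a fixed number of particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi and Koo proved that, on the line, the noise-free consensus based optimization method with two particles locates a nondegenerate global minimizer up to an error $O(\alpha^{-1/2})$, where $\alpha$ is the inverse temperature. We prove this estimate in every dimension, with initial data and a number of particles that do not depend on $\alpha$. For particles on a sphere, the constants are explicit and we determine the required mesh size up to an absolute factor. For smoother objective functions we also treat enclosing surfaces of any shape, grids and random samples. In the original two-particle setting we show that the error is $o(\alpha^{-1/2})$, and we compute its coefficient of order $\alpha^{-1}$ when a third derivative exists.
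\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the search for the global minimizer $x_*$ of a non-convex function $f$ on $\R^d$ by the consensus based optimization method of Pinnau, Totzeck, Tse and Martin \cite{PTTM17}. Without noise, the method moves $N$ particles according to
\begin{equation}\label{main_eq}
\frac{dx^i_t}{dt}=-\lambda(x^i_t-m_t),\qquad m_t=\sum_{j=1}^N\psi^j_tx^j_t,\qquad \psi^j_t=\frac{e^{-\alpha f(x^j_t)}}{\sum_{k=1}^Ne^{-\alpha f(x^k_t)}},
\end{equation}
where $\lambda,\alpha>0$. The particles always converge to a common point $x_\infty$. For large $\alpha$ the weights favor the currently best particle, but this alone does not force $x_\infty$ to be near $x_*$. We ask for which fixed initial data $x_\infty\to x_*$ as $\alpha\to\infty$, and at what rate.

Much of the convergence theory deals with noisy versions of \eqref{main_eq}. The mean-field equation is analyzed in \cite{CCTT18,FKR24}. Global error bounds for finitely many particles are deduced from the mean-field limit in \cite{FKR24,BRV25} on finite time intervals, and in \cite{BDP25} for all times, for a clipped variant with constant noise. The finite-particle terms in these bounds carry constants depending on $\alpha$, and $N$ is increased as the target error decreases. The particle system is studied directly in \cite{HJK20,HHK26}, where the error estimates require initial data that are well prepared in terms of $\alpha$. See also \cite{GHN25} for the stability of consensus.

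The closest result to ours is due to Choi and Koo \cite[Theorem 1.1]{CK22}. They take $d=1$, $N=2$, and a $\calC^2$ function whose unique global minimizer is nondegenerate and lies between the two initial positions. They prove $|x_\infty-x_*|\le C/\sqrt\alpha$ for large $\alpha$. Their proof rests on the fact that a particle has to cross $x_*$, and they leave the case $d>1$ open \cite[Remark 1.4]{CK22}.

Our first aim is to remove the restriction on the dimension. We regard two points on a line as a zero-dimensional sphere, and place the particles on a sphere in general. Throughout, $B(z,r)$ is the closed ball with center $z$ and radius $r$. The \emph{mesh} of a family of unit vectors $\xi^1,\dots,\xi^N$ is
\[
h:=\max_{|v|=1}\min_{1\le i\le N}|v-\xi^i|.
\]

\begin{theorem}\label{thm_sphere}
Let $d\ge1$, $|x_*-z_0|<R$, and let $f\in\calC(B(z_0,R))$ satisfy
\begin{equation}\label{growth}
\ell|x-x_*|^2\le f(x)-f(x_*)\le L|x-x_*|^2
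\end{equation}
on $B(z_0,R)$, where $0<\ell\le L$. Set
\[
\kappa:=\frac L\ell,\qquad q:=\min\left\{1-\frac{|x_*-z_0|^2}{R^2},\ \frac1{2\kappa}\right\}.
\]
If $x^i_0=z_0+R\xi^i$ with unit vectors $\xi^i$ whose mesh satisfies $h^2\le q/(2\kappa)$, then for all $\alpha>0$, $t\ge0$ and $1\le i\le N$,
\[
|x^i_t-x_*|\le2\max\left\{Re^{-\lambda t},\ \sqrt{\frac{\ln N}{q\ell\alpha}}\right\}.
\qquad\text{In particular,}\qquad
|x_\infty-x_*|\le2\sqrt{\frac{\ln N}{q\ell\alpha}}.
\]
\end{theorem}

\begin{remark}
By Taylor's theorem and compactness, \eqref{growth} holds whenever $f$ is continuous, $x_*$ is its only global minimizer, and $f$ is $\calC^2$ near $x_*$ with $\nabla^2f(x_*)>0$. There is no condition on the other local minima. For $d=1$ and $\{\xi^1,\xi^2\}=\{-1,1\}$ we have $h=0$, and we recover \cite[Theorem 1.1]{CK22}. Other growth exponents are treated in Remark \ref{rmk_p}.
\end{remark}

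If $|x_*-z_0|\le R/2$, the condition on the mesh reads $h\le1/(2\kappa)$. This condition, and the dependence of the error on $\alpha$ and $N$, are optimal up to absolute factors.

\begin{theorem}\label{thm_sharp}
Let $z_0=0$, $R=1$ and $x^i_0=\xi^i$.
\begin{itemize}
\item[(i)] Let $d\ge2$, $\kappa\ge1$, and let $\xi^1,\dots,\xi^N$ be any unit vectors with $h\ge600/\kappa$. There are $\eta,\alpha_0>0$ with the following property. For each $\alpha\ge\alpha_0$ there is a Lipschitz function $f$, satisfying \eqref{growth} with $\ell=1$, $L=\kappa$ and $|x_*|\le1/2$, for which $|x_\infty-x_*|\ge\eta$.
\item[(ii)] Let $d\ge1$ and $f(x)=|x|^2$. For every sufficiently large $N$ there are unit vectors $\xi^1,\dots,\xi^N$ with $h\le1/2$ such that $|x_\infty-x_*|\ge\frac18\sqrt{(\ln N)/\alpha}$ for all $\alpha\ge4\ln N$.
\end{itemize}
\end{theorem}

\begin{remark}
For $d\ge2$ and $|x_*-z_0|\le R/2$, it follows that $2d(1+4\kappa)^{d-1}$ particles on the sphere suffice for convergence uniformly over the class \eqref{growth}, whereas $(\kappa/600)^{d-1}$ particles on the sphere never do. See Section \ref{ssec:N}.
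\end{remark}

For smoother objective functions, the initial data need not be spherical.

\begin{theorem}\label{thm_general}
Let $K\subset\R^d$ be a compact convex set containing the initial positions, and let $f$ be $\calC^1$ on a neighborhood of $K$. Suppose that $f$ has a unique minimizer $x_*$ over $K$, that $x_*$ is an interior point, and that $f$ is $\calC^{2,\gamma}$ near $x_*$ for some $\gamma\in(0,1]$, with $\nabla^2f(x_*)>0$.
\begin{itemize}
\item[(i)] There are $c,C>0$, depending only on $f$ and $K$, with the following property. Let $\delta_0:=\min_i|x^i_0-x_*|>0$, and let $U$ be any open set with $x_*\in U\subset K$. If every point of $\partial U$ is within distance $c\delta_0$ of an initial position, then
\[
|x_\infty-x_*|\le\frac C{\delta_0}\sqrt{\frac{\ln N}\alpha}\qquad\text{for all }\alpha>0.
\]
\item[(ii)] Let $\rho,\theta>0$ with $B(x_*,\rho)\subset K$. There are $c,C>0$, depending only on $f,K,\rho,\theta$, with the following property. Let $h>0$ and $M\ge1$ satisfy $hM^{d+1}\le c$. If every ball of radius $h$ centered in $B(x_*,\rho)$ initially contains at least $\theta Nh^d$ and at most $M$ particles, then
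\[
|x_\infty-x_*|\le\frac C{\sqrt\alpha}\qquad\text{for all }\alpha>0.
\]
\end{itemize}
\end{theorem}

\begin{remark}
The constant in (ii) does not depend on $N$. The hypothesis holds for all sufficiently fine grids and, with high probability, for large independent samples. See Remark \ref{rmk_iid}.
\end{remark}

Finally, in the setting of \cite{CK22} itself, the rate can be improved.

\begin{theorem}\label{thm_1d}
Let $d=1$ and $N=2$. Let $f\in\calC^2(a,b)\cap\calC[a,b]$ have a unique global minimizer $x_*\in(x^1_0,x^2_0)\subset[a,b]$, with $f''(x_*)\ne0$. Then $|x_\infty-x_*|=o(\alpha^{-1/2})$ as $\alpha\to\infty$. If moreover $f'''(x_*)$ exists, then
\[
x_\infty=x_*-\frac{f'''(x_*)}{3f''(x_*)^2}\,\frac1\alpha+o\left(\frac1\alpha\right).
\]
\end{theorem}

\begin{remark}
This is consistent with the lower bound of order $\alpha^{-1/2}$ in \cite[Remark 3.4]{CK22}, where one particle starts exactly at $x_*$. By Theorem \ref{thm_sharp} (ii), the improvement does not extend to general $N$.
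\end{remark}

Section \ref{sec:pre} collects the a priori estimates. Sections \ref{sec:sphere}--\ref{sec:1d} prove the four theorems in order.

\section{Consensus behavior and a priori estimates}\label{sec:pre}

We rescale time so that $\lambda=1$ and, unless stated otherwise, translate so that $x_*=0$ and $f(x_*)=0$. Let $K$ be a compact convex set containing $0$ and the initial positions, with $f\in\calC(K)$. We extend $f$ to $\R^d$ by composing it with the projection onto $K$. Classical solutions exist by Peano's theorem, and the next lemma shows that they stay in $K$ and are global. They are unique if $f$ is Lipschitz. Otherwise our estimates hold for each solution. Part (i) of the lemma is known \cite{HJK20,CK22}.

\begin{lemma}\label{lem_hull}
\begin{itemize}
\item[(i)] We have $x^i_t-x^j_t=e^{-t}(x^i_0-x^j_0)$. The convex hull of the particles decreases in time and shrinks to a point $x_\infty$.
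\item[(ii)] We have $x^i_t=e^{-t}(x^i_0-y_t)$, where
\begin{equation}\label{eq_y}
y_0=0,\qquad y_t'=-e^tm_t=y_t-\sum_i\psi^i_tx^i_0.
\end{equation}
If $y_T\in K$, then $|x^i_t|\le e^{-T}\diam K$ for all $i$ and all $t\ge T$.
\end{itemize}
\end{lemma}

\begin{proof}
Subtracting two equations of \eqref{main_eq} gives the first identity. Hence $(x^i_t)'=e^{-(t-s)}\sum_j\psi^j_t(x^j_s-x^i_s)$ for $t\ge s$, and
\[
x^i_t=e^{-(t-s)}x^i_s+\int_s^te^{-(u-s)}\sum_j\psi^j_ux^j_s\,du
\]
is a convex combination of the points $x^j_s$. This proves (i). The vector $y_t:=x^i_0-e^tx^i_t$ does not depend on $i$, and differentiation gives \eqref{eq_y}. The last bound is clear at $t=T$, and it persists by (i).
\end{proof}

We use the Laplace principle in the following standard finite form.

\begin{lemma}\label{lem_gibbs}
Let $\beta>0$, $g_1,\dots,g_N\in\R$ and $p_i=e^{-\beta g_i}/\sum_je^{-\beta g_j}$. If at least $n>0$ of the numbers $g_i$ are at most $s$, then
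\[
\sum_ip_ig_i\le-\frac1\beta\ln\Big(\frac1N\sum_ie^{-\beta g_i}\Big)\le s+\frac1\beta\ln\frac Nn.
\]
\end{lemma}

\begin{proof}
The middle term exceeds the left one by $\beta^{-1}\sum_ip_i\ln(Np_i)$, which is nonnegative by Jensen's inequality. The second inequality follows from $\sum_ie^{-\beta g_i}\ge ne^{-\beta s}$.
\end{proof}

We write
\[
S_t:=\sum_i\psi^i_t|x^i_t|^2,\qquad\Phi_t:=-\frac1\alpha\ln\Big(\frac1N\sum_ie^{-\alpha f(x^i_t)}\Big).
\]
If \eqref{growth} holds on $K$, Lemma \ref{lem_gibbs} gives
\begin{equation}\label{est_S}
|m_t|^2\le S_t\le\frac{\Phi_t}\ell\le\kappa\min_i|x^i_t|^2+\e,\qquad\e:=\frac{\ln N}{\ell\alpha}.
\end{equation}

\section{Proof of Theorem \ref{thm_sphere}}\label{sec:sphere}

By Lemma \ref{lem_hull}, the particles remain on a sphere:
\[
x^i_t=z_t+r_t\xi^i,\qquad r_t=Re^{-t},\qquad z_t'=m_t-z_t.
\]
We show that this sphere encloses the minimizer until its radius is of order $\sqrt\e$. For this purpose we follow
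\[
P_t:=r_t^2-|z_t|^2,
\]
which is nonnegative exactly when $0\in B(z_t,r_t)$. Note that $h\le1/2$ forces $N\ge2$, so $\e>0$.

\begin{lemma}\label{lem_power}
We have $P_t'=-P_t-S_t$. Moreover, whenever $P_t\ge0$,
\[
\min_i|x^i_t|^2\le\frac{P_t^2}{r_t^2}+h^2r_t^2.
\]
\end{lemma}

\begin{proof}
We omit the index $t$. The relation $|x^i-z|^2=r^2$ reads $2z\cdot x^i=|x^i|^2-P$. Averaging with the weights $\psi^i$ gives $2z\cdot m=S-P$. Therefore
\[
P'=-2r^2-2z\cdot(m-z)=-2P-(S-P)=-P-S.
\]
Next, write $z=-|z|v$ with $|v|=1$, and choose $i$ with $|\xi^i-v|\le h$. Then
\[
|x^i|^2=(r-|z|)^2+r|z|\,|\xi^i-v|^2.
\]
If $P\ge0$, then $0\le r-|z|\le P/r$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem_barrier}
Under the assumptions of Theorem \ref{thm_sphere}, we have $P_t\ge qr_t^2-\e$ as long as $qr_t^2\ge\e$.
\end{lemma}

\begin{proof}
Put $W:=P+\e-qr^2$. The definition of $q$ gives $W_0\ge\e$. By Lemma \ref{lem_power} and \eqref{est_S},
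\[
W'=-P-S+2qr^2\ge-W+qr^2-\kappa\min_i|x^i|^2.
\]
Consider a time at which $qr^2\ge\e$ and $0\le W\le\e$. Then $0\le P\le qr^2$, and so
\[
\kappa\min_i|x^i|^2\le\kappa(q^2+h^2)r^2\le qr^2.
\]
Thus $(e^tW_t)'\ge0$ at all such times. Consequently $W$ cannot reach zero while $qr^2\ge\e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sphere}]
If $qR^2\le\e$, then $|x^i_t|\le2R\le2\sqrt{\e/q}$ for all $t$. Otherwise define $T$ by $qr_T^2=\e$. For $t\le T$, Lemma \ref{lem_barrier} gives $|z_t|\le r_t$, and hence $|x^i_t|\le2r_t$. For $t\ge T$, Lemma \ref{lem_hull} (i) gives $|x^i_t|\le2r_T=2\sqrt{\e/q}$.
\end{proof}

\begin{remark}\label{rmk_p}
The objective function entered the proof only through the inequality $S\le\kappa\min_i|x^i|^2+\e$. Suppose that $\ell|x|^p\le f(x)\le L|x|^p$ for some $p>0$, and set $Z_i:=\alpha(f(x^i)-\min_jf(x^j))$. Then
\[
|x^i|^2\le\Big(\frac{2L}\ell\Big)^{2/p}\min_j|x^j|^2+\Big(\frac{2Z_i}{\ell\alpha}\Big)^{2/p}.
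\]
Since $\psi^i\le e^{-Z_i}$, we have $\sum_i\psi^iZ_i^{2/p}\le\int_0^\infty\min\{1,Ne^{-s}\}\,d(s^{2/p})\le C_p(\ln N)^{2/p}$. With $\kappa:=(2L/\ell)^{2/p}$ in the definition of $q$ and in the mesh condition, the same proof yields
\[
|x_\infty-x_*|\le\frac{C_p'}{\sqrt q}\Big(\frac{\ln N}{\ell\alpha}\Big)^{1/p}.
\]
\end{remark}

\section{Proof of Theorem \ref{thm_sharp}}\label{sec:sharp}

For part (i) we steer the point $y_t$ of \eqref{eq_y} through the largest hole of the configuration. Fix a unit vector $\nu$ with $\min_i|\nu-\xi^i|=h$, so that
\begin{equation}\label{hole}
\xi^i\cdot\nu\le\mu:=1-h^2/2\qquad\text{for all }i.
\end{equation}

\begin{lemma}\label{lem_cap}
Let $d\ge2$, $h<\sqrt2$ and $s\in[-\mu,\mu]$. Then $s\nu$ is a convex combination of those $\xi^i$ for which $|\xi^i-\nu|\le\sqrt{2(1-s)}+2h$.
\end{lemma}

\begin{proof}
Let $\vartheta=\arccos\mu$ and $\chi=\arccos s$. Every unit vector is within angle $\vartheta$ of some $\xi^i$. A unit vector within angle $\chi+2\vartheta$ of $\nu$ is within distance $\sqrt{2(1-s)}+2h$ of $\nu$, as one sees by splitting the arc into three pieces. By the separation theorem, it therefore suffices to find, for each unit vector $v$, a point $\xi^i$ within angle $\chi+2\vartheta$ of $\nu$ such that $\xi^i\cdot v\ge s\,\nu\cdot v$.

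Let $\beta$ be the angle between $\nu$ and $v$. If $\beta\le\chi+\vartheta$, take $\xi^i$ within angle $\vartheta$ of $v$. Then $\xi^i\cdot v\ge\mu\ge|s|$. Otherwise, consider the point at angle $\chi+\vartheta$ from $\nu$ on a shortest arc from $\nu$ to $v$, and take $\xi^i$ within angle $\vartheta$ of it. Then $\xi^i\cdot v\ge\cos(\beta-\chi)\ge\cos\chi\cos\beta=s\,\nu\cdot v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sharp} (i)]
If $h\ge\sqrt2$, then $x_\infty\cdot\nu\le0$ by \eqref{hole} and Lemma \ref{lem_hull} (i), and we take $x_*=\nu/2$ and $f(x)=|x-x_*|^2$. From now on let $h<\sqrt2$ and $x_*=0$. Then $0<\mu<1$ and $\kappa>4$.

\emph{Step 1: a reference path.} Let $s(u):=\mu(1-2u)$, and solve
\[
u_0=1,\qquad u'=-(1-u-s(u))=-(1-\mu)(1-u)-\mu u.
\]
The solution decreases to $0$ at a finite time $T$. The path $\hat y_t:=(1-u_t)\nu$ runs from $0$ to $\nu$ and satisfies $\hat y'=\hat y-s(u)\nu$.

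Put $\delta:=\min_i|\xi^i-\hat y|$. Since $\delta\ge\max\{u,h-u\}$, we have $u\le\delta$ and $h\le2\delta$. Hence $h^2\le6\delta^2/h$ and $u\le2\delta^2/h$. Also $2(1-s(u))\le h^2+4u$. By Lemma \ref{lem_cap}, $s(u)\nu$ is a convex combination of points $\xi^i$ satisfying
\begin{equation}\label{active}
|\xi^i-\hat y|^2\le(3h+2\sqrt u+u)^2\le18(h^2+u)\le\frac{144\,\delta^2}h\le\frac\kappa4\delta^2.
\end{equation}
Define the Lipschitz functions of time
\[
G:=\frac\kappa2\delta^2,\qquad G_i:=\max\{2|\xi^i-\hat y|^2,\,G\}.
\]
Then $G_i=G$ for the indices in \eqref{active}, and for all $i$,
\begin{equation}\label{est_G}
2|\xi^i-\hat y|^2\le G_i\le\frac\kappa2|\xi^i-\hat y|^2.
\end{equation}

\emph{Step 2: tracking the path.} We use a feedback modeled on the extremal aiming rule of Krasovskii and Subbotin \cite{KS88}. On $[0,T]$, solve $y'=y-\bar\xi$ with $y_0=0$, where
\[
\bar\xi:=\sum_ip_i\xi^i,\qquad p_i:=\frac{\exp(-\alpha e^{-2t}g_i)}{\sum_j\exp(-\alpha e^{-2t}g_j)},\qquad g_i:=G_i-\xi^i\cdot w,\qquad w:=y-\hat y.
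\]
Lemma \ref{lem_gibbs} and Step 1 give
\[
G-\bar\xi\cdot w\le\sum_ip_ig_i\le\min_ig_i+\frac{e^{2t}\ln N}\alpha\le G-s(u)\,\nu\cdot w+\frac{e^{2t}\ln N}\alpha.
\]
Since $w'=w+s(u)\nu-\bar\xi$, we obtain $(|w|^2)'\le2|w|^2+2e^{2t}(\ln N)/\alpha$. Thus $|w_t|^2\le2Te^{2T}(\ln N)/\alpha$ on $[0,T]$. In view of \eqref{est_G} and $|\xi^i-\hat y|\ge h/2$, for all large $\alpha$ we have
\begin{equation}\label{est_g}
|w|\le h^2/4,\qquad|\xi^i-y|^2\le g_i\le\kappa|\xi^i-y|^2\qquad\text{on }[0,T].
\end{equation}

\emph{Step 3: the objective function.} Fix such an $\alpha$ and set $x^i_t:=e^{-t}(\xi^i-y_t)$. These points lie on the sphere with radius $e^{-t}$ and center $z_t=-e^{-t}y_t$, and $z_t'=e^{-t}\bar\xi$. All $p_i$ are positive and the $\xi^i$ are not all equal, so $|\bar\xi|\le1-\omega$ on $[0,T]$ for some $\omega>0$. Hence, for $0\le t\le t'\le T$,
\[
|x^i_t-x^j_{t'}|\ge e^{-t}-e^{-t'}-|z_t-z_{t'}|\ge\omega(e^{-t}-e^{-t'}).
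\]
It follows that $|t-t'|$, and then also $|\xi^i-\xi^j|$, is bounded by a constant multiple of $|x^i_t-x^j_{t'}|$. Since $g_i$ depends in a Lipschitz way on $(t,\xi^i)$, the formula
\[
f(x^i_t):=e^{-2t}g_i(t)
\]
defines a Lipschitz function on the union of the trajectories. Extend it to a Lipschitz function on $\R^d$, and replace the extension by $\min\{\kappa|x|^2,\max\{|x|^2,f(x)\}\}$. By \eqref{est_g}, this does not change the values on the trajectories.

The resulting $f$ is Lipschitz on the unit ball and satisfies \eqref{growth}. Its weights along the trajectories are the $p_i$, so $(x^i_t)$ is the solution of \eqref{main_eq} on $[0,T]$. By \eqref{hole} and \eqref{est_g},
\[
\nu\cdot x^i_T\le e^{-T}(\mu-1+h^2/4)=-e^{-T}h^2/4\qquad\text{for all }i.
\]
Lemma \ref{lem_hull} (i) gives $|x_\infty|\ge e^{-T}h^2/4$, and $T$ does not depend on $\alpha$.
\end{proof}

For part (ii) we stack many particles at one point, as in \cite[Section 3.1]{CK22}.

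\begin{proof}[Proof of Theorem \ref{thm_sharp} (ii)]
Fix $\xi^1,\dots,\xi^n$ with mesh at most $1/2$, and set $\xi^i:=\xi^1$ for $n<i\le N$. Take $N$ so large that $nN^{1/16}/(N-n)\le1/32$. Here $\kappa=1$, $q=1/2$ and $\e=(\ln N)/\alpha\le1/4$. At the time $t_1$ with $r_{t_1}=2\sqrt\e$, Lemma \ref{lem_barrier} gives $P_{t_1}\ge\e$. Hence
\[
|x^1_{t_1}|\ge r_{t_1}-|z_{t_1}|\ge\frac{P_{t_1}}{2r_{t_1}}\ge\frac{\sqrt\e}4.
\]
Whenever $|x^1_t|\le\sqrt\e/4$, we have $e^{-\alpha f(x^1_t)}\ge N^{-1/16}$. The particles not located at $x^1_t$ then have total weight at most $1/32$, so $|(x^1_t)'|\le r_t/16$. After time $t_1$, the first particle thus travels a total distance of at most $r_{t_1}/16=\sqrt\e/8$ inside $B(0,\sqrt\e/4)$. Therefore $|x_\infty|\ge\sqrt\e/8$.
\end{proof}

\subsection{Remark on the number of particles}\label{ssec:N}
Let $d\ge2$ and $0<h_0\le1$. A maximal $h_0$-separated subset of the unit sphere has mesh at most $h_0$. The open balls of radius $h_0/2$ around its points are disjoint and lie in a shell of width $h_0$. Comparing volumes gives $N\le2d(1+2/h_0)^{d-1}$, and we may take $h_0=1/(2\kappa)$.

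Conversely, a cap $\{|v|=1,\ |v-\xi^i|\le h\}$ lies on the boundary of a convex subset of $B(\xi^i,h)$. Its area is therefore at most $h^{d-1}$ times that of the unit sphere, and so $Nh^{d-1}\ge1$. Thus Theorem \ref{thm_sharp} (i) applies whenever $N\le(\kappa/600)^{d-1}$.

For arbitrary initial data in $B(0,1)$, at least $c_d\kappa^{(d-1)/2}$ particles are necessary. Indeed, consider the segments joining the $x^i_0$ to their arithmetic mean. Their $2\kappa^{-1/2}$-neighborhoods have total volume at most $C_dN\kappa^{-(d-1)/2}$. If these neighborhoods miss a point $x_*\in B(0,1/2)$, then $f(x)=\min\{\kappa|x-x_*|^2,4\}$ satisfies \eqref{growth} with $\ell=1$, $L=\kappa$, and is constant on the segments. Then $x_\infty$ equals the mean for every $\alpha$. We do not know whether non-spherical data can lower the exponent $d-1$.

\section{Proof of Theorem \ref{thm_general}}\label{sec:general}

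The system \eqref{main_eq} commutes with invertible linear changes of variables. Under a fixed change of this kind, the hypotheses of (i) and (ii) keep their form when $c$ is small, with the parameters altered by constant factors. We may therefore assume $\nabla^2f(0)=2I$. By Taylor's theorem and compactness, \eqref{growth} holds on $K$, and
\begin{equation}\label{taylor}
|\nabla f(x)-2x|\le C|x|^{1+\gamma},\qquad\big|f(x)-|x|^2\big|\le C|x|^{2+\gamma}\qquad\text{for }x\in K.
\end{equation}
In this section, constants depend only on $f$ and $K$, and in part (ii) also on $\rho$ and $\theta$.

The mean of $e^{-\alpha f}$ is monitored in \cite{CCTT18,HJK20} in order to bound $\Phi_t$ from above. We need a bound in the opposite direction: the rescaled quantity
\[
F_t:=e^{2t}\Phi_t
\]
is almost increasing.

\begin{lemma}\label{lem_mono}
There are constants $C$ and $\Lambda$ such that, if $y_t\in K$ for all $t\in[0,T]$, then
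\begin{equation}\label{SF}
e^{2t}S_t\le(1+Ce^{-\gamma t})F_t\qquad\text{for }t\in[0,T],
\end{equation}
and
\begin{equation}\label{mono}
F_0+2\int_0^T|y_t'|^2\,dt\le\Lambda F_T.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem_hull} (ii), $|x^i_t|\le Ce^{-t}$. From \eqref{taylor} and Lemma \ref{lem_gibbs} we get $S\le\Phi+Ce^{-\gamma t}S$. Since $S\le\Phi/\ell$, this gives \eqref{SF}. Next, by \eqref{taylor} and the Cauchy--Schwarz inequality,
\begin{align*}
\Phi'=\sum_i\psi^i\nabla f(x^i)\cdot(m-x^i)&\ge2|m|^2-2S-Ce^{-\gamma t}\sum_i\psi^i|x^i|\,|m-x^i|\\
&\ge2|m|^2-(2+Ce^{-\gamma t})S.
\end{align*}
Using \eqref{SF} and $y'=-e^tm$, we find $F'\ge2|y'|^2-Ce^{-\gamma t}F$. Multiply by $\exp(C\int_0^te^{-\gamma s}\,ds)\in[1,e^{C/\gamma}]$ and integrate. This gives \eqref{mono} with $\Lambda=e^{C/\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_general} (i)]
If $y_t\in U$ for all $t$, then $x_\infty=0$ by Lemma \ref{lem_hull} (ii). Otherwise let $T$ be the first time with $y_T\in\partial U$. Then $\min_i|x^i_T|\le e^{-T}c\delta_0$. By \eqref{est_S} and \eqref{mono},
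\[
\ell\delta_0^2\le F_0\le\Lambda F_T\le\Lambda Lc^2\delta_0^2+\Lambda e^{2T}\frac{\ln N}\alpha.
\]
If $c^2\le\ell/(2\Lambda L)$, we obtain $e^{-2T}\le2\Lambda(\ln N)/(\ell\delta_0^2\alpha)$. Lemma \ref{lem_hull} (ii) completes the proof.
\end{proof}

For part (ii) we use the integral in \eqref{mono}. When $f=|x|^2$ and $\alpha=\infty$, equation \eqref{eq_y} formally becomes, up to a time change, the flow of the distance function to a finite set studied by Giesen and John \cite{GJ08}. The rest points of that flow are circumcenters of simplices. We need a quantitative version of this fact, which we obtain by the argument of Br{\o}ndsted and Rockafellar \cite{BR65}. For a nonempty affinely independent set $\Sigma$, let $O(\Sigma)$ be the point of its affine hull that is equidistant from all points of $\Sigma$.

\begin{lemma}\label{lem_slow}
Let $X=\{x^1,\dots,x^N\}\subset\R^d$, let $(p_i)$ be a probability vector, and put $\bar x=\sum_ip_ix^i$. Suppose that $y\in\R^d$ and $\tau\ge0$ satisfy
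\[
\sum_ip_i|x^i-y|^2\le\dist(y,X)^2+\tau^2.
\]
Then there is a nonempty affinely independent set $\Sigma\subset X\cap B(y,\dist(y,X)+2\tau)$ such that
\[
|y-O(\Sigma)|\le|y-\bar x|+3\tau.
\]
\end{lemma}

\begin{proof}
Consider the convex function
\[
g(z):=\max_i\Big(x^i\cdot z-\frac12|x^i|^2\Big)=\frac12\big(|z|^2-\dist(z,X)^2\big).
\]
Bounding the maximum from below by the average with weights $p_i$, we get $g(z)\ge g(y)+\bar x\cdot(z-y)-\tau^2/2$ for all $z$. Now let $z$ minimize $g(z)-\bar x\cdot z+\frac12|z-y|^2$. Comparison with the value at $y$ gives $|z-y|\le\tau$.

By optimality, $\zeta:=\bar x+y-z$ belongs to $\partial g(z)$, which is the convex hull of the points of $X$ nearest to $z$. These points lie in $B(y,\dist(y,X)+2\tau)$. By Carath\'eodory's theorem, $\zeta$ lies in the convex hull of an affinely independent set $\Sigma$ of them. Since $z$ is equidistant from the points of $\Sigma$, its orthogonal projection onto their affine hull is $O(\Sigma)$. Hence
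\[
|y-O(\Sigma)|\le\tau+|z-O(\Sigma)|\le\tau+|z-\zeta|\le|y-\bar x|+3\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_general} (ii)]
Set $\sigma_t:=e^t/\sqrt\alpha$. The small constants $\sigma_*\le\min\{1,\rho/2\}$ and $c\le\min\{1/2,\rho/6\}$ will be fixed at the end, and the constants $C,C_1,C_2$ below do not depend on them. Note that $h\le c$.

If $\sigma_0\ge\sigma_*$, then $|x_\infty|\le\diam K\le\diam K/(\sigma_*\sqrt\alpha)$. Otherwise define $T_*$ by $\sigma_{T_*}=\sigma_*$. We claim that $|y_t|<\rho/2$ on $[0,T_*]$. By Lemma \ref{lem_hull} (ii), the claim again gives $|x_\infty|\le\diam K/(\sigma_*\sqrt\alpha)$. Suppose that it fails, and let $T\le T_*$ be the first time with $|y_T|=\rho/2$.

\emph{Step 1: the initial and final periods.} Let $t\le T$ and $s:=\max\{h,\sigma_t\}\le\rho/2$. The ball $B(y_t,s)$ contains at least $C^{-1}(s/h)^d$ disjoint balls of radius $h$, and hence at least $C^{-1}Ns^d$ initial positions. For these particles, $f(x^i_t)\le Le^{-2t}s^2$. Lemma \ref{lem_gibbs} and \eqref{est_S} give
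\begin{equation}\label{speed}
\ell|y_t'|^2\le F_t\le Ls^2+\sigma_t^2\ln(Cs^{-d})\le C(h^2+\sigma_t).
\end{equation}
Consider the possibly empty interval
\[
J:=\{t\in[0,T]:\ e^{-\gamma t}\le h^2,\ \sigma_t\le h^3\}.
\]
Its complement in $[0,T]$ has length at most $(2/\gamma+3)\ln(1/h)$. Therefore
\begin{equation}\label{outside}
\int_{[0,T]\setminus J}|y_t'|\,dt\le C\big(h\ln(1/h)+\sqrt{\sigma_*}\big).
\end{equation}

\emph{Step 2: estimates on $J$.} By \eqref{speed}, $F\le Ch^2$ on $J$. Applying \eqref{mono} at the right endpoint of $J$ gives
\begin{equation}\label{action}
\int_J|y_t'|^2\,dt\le Ch^2.
\end{equation}
Let $X$ be the set of initial positions. We have $\dist(y_t,X)\le h$ and $N\le M/(\theta h^d)\le\theta^{-1}h^{-d-1}$. For $t\in J$, we use \eqref{SF}, then Lemma \ref{lem_gibbs} and \eqref{taylor}, to find
\[
\sum_i\psi^i_t|x^i_0-y_t|^2=e^{2t}S_t\le F_t+Ch^4\le\dist(y_t,X)^2+Ch^4+h^6\ln N\le\dist(y_t,X)^2+\tau^2,
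\]
where $\tau:=C_1h^2$. If $c$ is small, then $2\tau\le h$. By Lemma \ref{lem_slow} and \eqref{eq_y}, for each $t\in J$ there is an affinely independent set $\Sigma_t\subset X\cap B(y_t,2h)$ with
\begin{equation}\label{lower_speed}
|y_t'|\ge|y_t-O(\Sigma_t)|-3\tau.
\end{equation}

\emph{Step 3: the cost of moving by $h$.} Let $[t_1,t_2]\subset J$ be an interval on which $u_t:=|y_t-y_{t_1}|\le h$, with $u_{t_2}=h$. The corresponding sets $\Sigma_t$ lie in $B(y_{t_1},3h)$, which contains at most $CM$ points of $X$. Hence the numbers $|O(\Sigma_t)-y_{t_1}|$ form a set $E$ with at most $n:=C_2M^{d+1}$ elements.

By \eqref{lower_speed}, $|y'|\ge\dist(u,E)-3\tau$. Also $|y'|\ge|u'|$ almost everywhere. The set of $u\in[0,h]$ with $\dist(u,E)\le h/(4n)$ has measure at most $h/2$. Consequently,
\[
\int_{t_1}^{t_2}|y_t'|^2\,dt\ge\int_0^h\big(\dist(u,E)-3\tau\big)_+\,du\ge\frac h2\Big(\frac h{4n}-3\tau\Big)\ge\frac{h^2}{16n},
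\]
provided $24C_1C_2c\le1$. By \eqref{action}, $J$ contains at most $Cn$ consecutive intervals of this type. The displacement of $y$ across $J$ is thus at most $Cnh$. Together with \eqref{outside}, this gives
\[
\frac\rho2=|y_T|\le C\big(hM^{d+1}+h\ln(1/h)+\sqrt{\sigma_*}\big),
\]
which is impossible if $c$ and $\sigma_*$ are small enough.
\end{proof}

\begin{remark}\label{rmk_iid}
The grid $K\cap(h/\sqrt d)\mathbb Z^d$ satisfies the hypothesis of (ii) for all small $h$, with $\rho$, $\theta$ and $M$ independent of $h$.

Now let the $x^i_0$ be independent, with a common law on $K$ that has a density bounded above and away from zero on $B(x_*,2\rho)$. Fix $0<\beta<1/(d^2+d+1)$, define $h$ by $Nh^d=N^\beta$, and partition $\R^d$ into cubes of diameter $h$. By Chernoff's inequality, with probability at least $1-CN\exp(-N^\beta/C)$, each cube inside $B(x_*,2\rho)$ receives between $N^\beta/C$ and $CN^\beta$ particles. Here $C$ also depends on the law. A ball of radius $h$ contains one cube and meets boundedly many. For large $N$ we may therefore take $\theta=1/C$ and $M=C'N^\beta$, and then $hM^{d+1}\to0$. So for large $N$, with the above probability, $|x_\infty-x_*|\le C/\sqrt\alpha$ holds simultaneously for all $\alpha>0$.
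\end{remark}

\section{Proof of Theorem \ref{thm_1d}}\label{sec:1d}

Write the two particles as $z\pm r$. Theorem \ref{thm_sphere} and Lemma \ref{lem_barrier} apply on $[x^1_0,x^2_0]$ with $h=0$ and some $q\in(0,1/2]$. As in \cite{CK22}, we use the gap between the particles as the independent variable. The midpoint $z=z(r)$, $0<r\le R$, satisfies
\begin{equation}\label{eq_z}
\frac{dz}{dr}=\tanh\big(\alpha\Delta(z,r)\big),\qquad\Delta(z,r):=\frac{f(z+r)-f(z-r)}2,\qquad z(0+)=x_\infty.
\end{equation}
We compare $z$ with the curve on which the two particles have equal values of $f$. Let $k:=f''(0)>0$. Fix $r_0>0$ such that $[-2r_0,2r_0]\subset(x^1_0,x^2_0)$ and $k/2\le f''\le2k$ on $[-2r_0,2r_0]$.

\begin{lemma}\label{lem_balance}
For $0<r\le r_0$, the function $\Delta(\cdot,r)$ has a unique zero $\phi(r)$ in $(-r,r)$. The function $\phi$ is $\calC^1$, and $\phi'(r)\to0$ as $r\to0$. If $k_3:=f'''(0)$ exists, then
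\[
\phi'(r)=-\frac{k_3}{3k}\,r+o(r).
\]
\end{lemma}

\begin{proof}
We have $\partial_z\Delta>0$ on $[-r,r]$ and $\Delta(-r,r)<0<\Delta(r,r)$. This gives $\phi$, and the implicit function theorem yields
\[
\phi'=-\frac{f'(\phi+r)+f'(\phi-r)}{f'(\phi+r)-f'(\phi-r)}.
\]
From $0=\Delta(\phi,r)=k\phi r+o(r^2)$ we get $\phi=o(r)$. The numerator is therefore $o(r)$, while the denominator is $2kr+o(r)$. If $k_3$ exists, then $0=k\phi r+k_3r^3/6+o(r^3)$, and the numerator equals $2k\phi+k_3r^2+o(r^2)=\frac23k_3r^2+o(r^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_1d}]
Let $\eta:=q/16$, and decrease $r_0$ so that $|\phi'|\le\eta$ on $(0,r_0]$. For large $\alpha$, Lemma \ref{lem_barrier} gives $z(r_0)^2\le(1-q)r_0^2+\e$, and hence $|z(r_0)|\le(1-7\eta)r_0$. By Lemma \ref{lem_hull} (i), both particles lie in $[-2r_0,2r_0]$ for $r\le r_0$. Set $w:=z-\phi$ and $v:=\alpha rw$. Then $|w(r_0)|\le(1-6\eta)r_0$, and \eqref{eq_z} becomes
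\[
\frac{dw}{dr}=\tanh(\tilde kv)-\phi',\qquad\tilde k(r):=\frac12\int_0^1\!\!\int_{-1}^1f''(\phi+sw+ur)\,du\,ds\in[k/2,2k].
\]

Define $V$ by $\tanh(kV/2)=1-\eta$, and put $r_1:=\eta r_0$. Wherever $|v|\ge V$, we have $d|w|/dr\ge1-2\eta$, and so $d|v|/dr>0$. If $|v|>V$ on all of $[r_1,r_0]$, then $|w(r_0)|\ge(1-2\eta)(1-\eta)r_0$, a contradiction. So $|v|\le V$ at some point of $[r_1,r_0]$, and this bound persists as $r$ decreases.

On $(0,r_1]$ we may therefore write
\[
\frac{dw}{dr}=\alpha rA(r)w-\phi',\qquad A:=\frac{\tanh(\tilde kv)}v\in[A_0,2k],
\]
where $A:=\tilde k$ if $v=0$, and $A_0>0$ does not depend on $\alpha$. With $E(r,s):=\exp(-\alpha\int_r^suA(u)\,du)$, variation of constants gives
\begin{equation}\label{duhamel}
w(r)=w(r_1)E(r,r_1)+\int_r^{r_1}\phi'(s)E(r,s)\,ds.
\end{equation}
Letting $r\to0$ and rescaling, we obtain
\begin{equation}\label{limit}
x_\infty=O\big(e^{-\alpha A_0r_1^2/2}\big)+\frac1{\sqrt\alpha}\int_0^{\sqrt\alpha\,r_1}\phi'\Big(\frac s{\sqrt\alpha}\Big)\exp\Big(-\int_0^suA\Big(\frac u{\sqrt\alpha}\Big)du\Big)\,ds.
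\end{equation}
The integrand is bounded in absolute value by $\eta e^{-A_0s^2/2}$, and it tends to zero pointwise by Lemma \ref{lem_balance}. Hence $x_\infty=o(\alpha^{-1/2})$.

Suppose now that $k_3$ exists. Then $|\phi'(s)|\le Cs$, and \eqref{duhamel} gives
\[
|w(r)|\le\frac V{\alpha r_1}+C\int_r^\infty se^{-\alpha A_0(s^2-r^2)/2}\,ds\le\frac C\alpha\qquad\text{for }r\le r_1.
\]
Thus, at $r=u/\sqrt\alpha$ with $u$ fixed, we have $v\to0$ and $\tilde k\to k$, so that $A\to k$. By dominated convergence in \eqref{limit},
\[
\lim_{\alpha\to\infty}\alpha x_\infty=-\frac{k_3}{3k}\int_0^\infty se^{-ks^2/2}\,ds=-\frac{k_3}{3k^2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDP25} P. Bianchi, R.-A. Dragomir and V. Priser, Consensus-based optimization beyond finite-time analysis, arXiv:2509.12907.

\bibitem{BRV25} S. Bonandin, K. Riedl and S. Veneruso, Strong global convergence of the consensus-based optimization algorithm, arXiv:2512.10654.

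\bibitem{BR65} A. Br{\o}ndsted and R. T. Rockafellar, On the subdifferentiability of convex functions, Proc. Amer. Math. Soc. 16 (1965), 605--611.

\bibitem{CCTT18} J. A. Carrillo, Y.-P. Choi, C. Totzeck and O. Tse, An analytical framework for consensus-based global optimization method, Math. Models Methods Appl. Sci. 28 (2018), 1037--1066.

\bibitem{CK22} Y.-P. Choi and D. Koo, One dimensional consensus based algorithm for non-convex optimization, Appl. Math. Lett. 124 (2022), 107658. Statement numbers refer to arXiv:2109.04890.

\bibitem{FKR24} M. Fornasier, T. Klock and K. Riedl, Consensus-based optimization methods converge globally, SIAM J. Optim. 34 (2024), 2973--3004.

\bibitem{GJ08} J. Giesen and M. John, The flow complex: a data structure for geometric modeling, Comput. Geom. 39 (2008), 178--190.

\bibitem{GHN25} S. G\"ottlich, J. Heieck and A. Neuenkirch, Exponential stability of finite-$N$ consensus-based optimization, arXiv:2510.19565.

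\bibitem{HJK20} S.-Y. Ha, S. Jin and D. Kim, Convergence of a first-order consensus-based global optimization algorithm, Math. Models Methods Appl. Sci. 30 (2020), 2417--2444.

\bibitem{HHK26} M. Herty, H. Huang and H. Kouhkouh, Convergence of time-discrete finite particle consensus based optimization in Hilbert spaces, arXiv:2608.23066.

\bibitem{KS88} N. N. Krasovskii and A. I. Subbotin, Game-Theoretical Control Problems, Springer, New York, 1988.

\bibitem{PTTM17} R. Pinnau, C. Totzeck, O. Tse and S. Martin, A consensus-based model for global optimization and its mean-field limit, Math. Models Methods Appl. Sci. 27 (2017), 183--204.

\end{thebibliography}

\end{document}
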